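\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\acl}{\operatorname{acl}}
\newcommand{\Arg}{\operatorname{arg}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\All}{\operatorname{All}}
\newcommand{\gen}[1]{\exists^{#1}_{\infty}}
\newcommand{\Toc}{T_{\mathrm{oc}}}
\newcommand{\RCF}{\mathrm{RCF}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\title{Mixing Finite Trees with the Real Field\\ and Other Geometric Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-order constraints in which tree constructors and the operations of a theory $T$ are nested without restriction on one domain, so that trees can be added, multiplied and compared. The constructors obey a generalized occurs check: a new tree is not algebraic over its arguments and the trees built before it. For every complete geometric theory $T$ we axiomatize a generic mixture $T^F$ of this kind. We give three rewriting rules which transform any formula into one whose quantifiers, outside the formulas of $T$, range over finite sets of bounded size. If $T$ is decidable and the uniform bounds on its finite definable sets are computable, then $T^F$ is decidable. This covers the real, complex and $p$-adic fields. For theories with the exchange property, these hypotheses are also necessary for a generic mixture with a binary constructor on an $\omega$-saturated model to be decidable.

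Finally, for the real field and at least one constructor of positive arity, we show that $T^F$ is exactly the almost sure theory of the ground terms when each new tree receives a random real value. For the distribution we use, the probability of every sentence is a computable period.
\end{abstract}

\section{Introduction}

Finite trees and real numbers are two basic domains of constraint logic programming, and each has a decidable first-order theory. For trees this goes back to A.~Mal'cev \cite{malcev}. The axioms used in logic programming are due to K.~Clark \cite{clark} and M.~Maher \cite{maher}, and a recent account is \cite{cjks}. For real numbers with addition, multiplication and order it is the theorem of A.~Tarski \cite{tarski}.

K.~Djelloul \cite{dje} introduced the \emph{decomposable theories}, in which a quantified conjunction splits into three blocks having at most one, infinitely many and exactly one solution, and derived a general solver from this splitting. He also combined trees with linear arithmetic \cite{dje05} and, with T.~Dao, with a class of other theories \cite{dd}. The conclusion of \cite{dje} proposes to treat trees combined with the real numbers \emph{with multiplication}, and to enrich the decomposition by quantifiers for finitely many solutions and for zero or infinitely many.

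In these combinations the arithmetic laws apply only to numbers, and a constructed tree is never a number. We treat multiplication and remove this separation at the same time. Every individual is then a number, the constructors apply to all individuals, and one may write
\[
\forall x\,\exists y\,\bigl(x<f(y^2+f(x))\cdot y\ \wedge\ \neg\exists z\; y=z+f(z)\bigr).
\]
If $f$ is an uninterpreted symbol, validity of such sentences is undecidable, since one can require the zeros of $f$ to behave like the integers. We keep the Herbrand reading instead: a newly built tree satisfies no algebraic relation with what was built before. Thus $f(x)+f(y)=f(z)$ has no solution, for the same reason that $x=f(x)$ has none. We call this condition the \emph{occurs check}.

We work with any complete \emph{geometric} theory $T$. This means that algebraic closure has the exchange property and that the finite sets in a definable family have bounded size. We call $T$ \emph{effective} if it is decidable and these bounds are computable. The theory $T^F$ consists of $T$, the occurs check for a set $F$ of constructors, and axioms saying that systems which meet no obstruction have solutions. Our results are the following.

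\begin{enumerate}
\item If $T$ is effective, then $T^F$ is decidable, and an explicit algorithm puts formulas with free variables in solved form (Theorem~\ref{main}). For the real field its cost is a tower of exponentials of linear height. No elementary bound is possible when there is a binary constructor.
\item For the real field and at least one constructor of positive arity, $T^F$ is exactly the set of sentences which hold almost surely of the ground terms when new trees receive independent random values. The probability of any sentence is an explicit semialgebraic integral (Theorem~\ref{random}).
\item A theory with the exchange property is geometric and effective if and only if one of its $\omega$-saturated models can be mixed decidably with a binary constructor that satisfies a simple density condition (Theorem~\ref{criterion}).
\end{enumerate}

The combination method of G.~Nelson and D.~Oppen \cite{no} concerns quantifier-free formulas, and the free amalgams of F.~Baader and K.~Schulz \cite{bs} come with decision procedures for positive formulas. P.~Winkler \cite{winkler} added generic functions to theories which eliminate ``there exist infinitely many''; see also \cite{cp,kr}. Our existence axioms use that quantifier in the same way. In these expansions, and for the generic function of B.~Zilber \cite{zilber}, the equation $f(x)+f(y)=f(z)$ is solvable, so the Herbrand reading is lost. The values of our constructors form an algebraically independent set. Such sets are studied in \cite{bv,dms}, without a map sending the tuples of the structure into them.

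Our \emph{knots} adapt the confined configurations of M.~Hall \cite{hall} to algebraic closure. The ideas of ordering a configuration that has no confined part, and of bounding the number of copies of a confined one, come from the model theory of free incidence structures \cite{hp,pq} and from E.~Hrushovski's constructions \cite{hru}. The division of the algorithm into three kinds of quantifiers follows \cite{dje}. We know of no earlier decision procedure for the full first-order theory of an ordered or valued field with free constructors acting on the field itself.

Section 2 recalls what is needed about geometric theories. Section 3 defines $T^F$ and proves its consistency. Section 4 gives the algorithm, Section 5 treats the real numbers and Section 6 proves the converse. A discussion ends the paper.

\section{Formal preliminaries}

\subsection{Geometric theory}

We fix a complete theory $T$ with infinite models in a computable signature $L$, and a computable set $F$ of function symbols outside $L$, called \emph{constructors}. An element is \emph{algebraic} over a set $A$ if it lies in a finite set defined by an $L$-formula with parameters in $A$. The set of these elements is $\acl(A)$. Algebraic closure and elementary extensions always refer to $L$ alone. We write $A\bar c$ for the union of $A$ and the entries of $\bar c$.

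\begin{definition}
The theory $T$ is \emph{geometric} \cite{hrp} if its models satisfy:
\begin{itemize}
\item \emph{exchange}: if $a\in\acl(Ab)-\acl(A)$ then $b\in\acl(Aa)$;
\item \emph{uniform finiteness}: for every $L$-formula $\varphi(x,\bar y)$ there is an integer $n_\varphi$ such that each $\varphi(x,\bar b)$ has at most $n_\varphi$ solutions or infinitely many.
\end{itemize}
A geometric theory is \emph{effective} if it is decidable and $n_\varphi$ can be computed from $\varphi$.
\end{definition}

Standard effective examples are the theories of an infinite set, of dense orders without endpoints, of the additive rationals with or without order, of algebraically closed fields of a fixed characteristic, of $\Q_p$, and the theory $\RCF$ of real closed ordered fields. Until Section 6, $T$ is geometric.

Exchange gives a notion of independent set and a dimension $\dim(\bar c/A)$, which is the transcendence degree in the fields just listed. It is additive: $\dim(\bar b\bar c/A)=\dim(\bar b/A)+\dim(\bar c/A\bar b)$. Computing $\dim(b\bar c/B)$ in two ways gives, for $A\subseteq B$,
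\begin{equation}\label{drop}
\dim(\bar c/Bb)=\dim(\bar c/A)\ \text{ and }\ b\in\acl(B\bar c)\quad\Longrightarrow\quad b\in\acl(B).
\end{equation}

\subsection{The infinite quantifiers}

By uniform finiteness, ``there exist infinitely many $x$'' is expressible in $L$. We write it $\exists_\infty x$. For a vector $\bar z$ of variables and $d\geq0$, put
\[
\gen d\bar z\,\theta\quad\text{for}\quad\bigvee_{\bar t}\ \exists_\infty t_1\dots\exists_\infty t_d\,\exists\bar z'\,\theta ,
\]
where $\bar t$ ranges over the subvectors of $\bar z$ of length $d$ and $\bar z'$ is the rest of $\bar z$. By compactness, $\gen d\bar z\,\theta(\bar a,\bar z)$ holds if and only if $\theta(\bar a,\bar z)$ has, in an elementary extension, a solution of dimension at least $d$ over $\bar a$. The solution can then be chosen of dimension at least $d$ over the whole initial model.

An $L$-formula $\theta(\bar w,\bar z)$ with parameter variables $\bar w$ \emph{has dimension at most $d$} if $\dim(\bar c/\bar a)\leq d$ for all its solutions $(\bar a,\bar c)$ in all models. For $d=-1$ this means that it has no solution. It \emph{forces} a variable $u$ to be algebraic over variables $\bar v$ if this holds of all its solutions in all models. In that case $u$ takes boundedly many values for each value of $\bar v$.

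\subsection{Pure formula}

Let $r$ be the rank function of a matroid of rank $d$ on the variables $\bar z$. A variable $z$ is in the \emph{span} of $I\subseteq\bar z$ if $r(I\cup\{z\})=r(I)$, and it is a \emph{loop} if it is in the span of $\emptyset$. The parameter variables $\bar w$ are counted as further loops.

\begin{definition}
An $L$-formula $\theta(\bar w,\bar z)$ is \emph{pure of type $r$} if it forces $z$ to be algebraic over $\bar w\cup I$ whenever $z$ is in the span of $I$.
\end{definition}

A pure formula has dimension at most $d$. It remains pure when it is strengthened or given more parameters. If $(\bar a,\bar c)$ is a solution and $\bar a\subseteq B$, then
\begin{equation}\label{rank}
\dim(\bar c/B)=d\quad\Longrightarrow\quad\dim(\bar c_I/B)=r(I)\ \text{ for all } I\subseteq\bar z .
\end{equation}
Indeed, $\bar c$ is algebraic over $\bar a$ and the $d$ entries indexed by any basis of the matroid, so these entries are independent over $B$.

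\begin{property}\label{split}
If $\theta$ has dimension at most $d\geq0$, one can write down formulas $\theta_0$ and $\theta_r$, with $r$ ranging over the matroids of rank $d$ on $\bar z$, such that $\theta$ is equivalent in $T$ to $\theta_0\vee\bigvee_r\theta_r$, the formula $\theta_0$ has dimension at most $d-1$, and $\theta_r$ is pure of type $r$.
\end{property}

\begin{proof}
For a solution $(\bar a,\bar c)$ of $\theta$ and $I\subseteq\bar z$, let $k_I$ be the largest $k$ such that $\gen k(\bar z-I)\,\theta$ holds at $(\bar a,\bar c_I)$. Additivity gives
\begin{equation}\label{fibre}
\dim(\bar c_I/\bar a)\leq d-k_I .
\end{equation}
Equality holds when $\dim(\bar c/\bar a)=d$, because $k_I\geq\dim(\bar c/\bar a\bar c_I)$. Let $\eta_r$ be the $L$-formula saying that $\theta$ holds and that $d-k_I=r(I)$ for all $I$. Put
\[
\theta_r=\eta_r\wedge\bigwedge_{I,z}\neg\exists_\infty z\,\exists(\bar z-I-\{z\})\,\eta_r ,
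\qquad
\theta_0=\theta\wedge\bigwedge_r\neg\theta_r ,
\]
where $z\notin I$ is in the span of $I$. Then $\theta_r$ is pure by construction.

A solution of $\theta$ of dimension $d$ satisfies $\eta_r$ for its own rank function $r$. Suppose that it fails the conjunct indexed by $(I,z)$. Then $\eta_r$ has a solution $\bar c'$ with $\bar c'_I=\bar c_I$ and $\dim(\bar c'_{I\cup\{z\}}/\bar a)=r(I)+1$. This contradicts (\ref{fibre}), as $r(I\cup\{z\})=r(I)$. Hence $\theta_0$ has no solution of dimension $d$.
\end{proof}

\section{Mixing a theory with trees}

\subsection{Knot}

Let $M$ be a model of $T$ with a possibly partial interpretation of $F$. A \emph{node} is a pair $e=(f,\bar a)$ for which $f(\bar a)$ is defined. Its \emph{arguments} are the entries of $\bar a$ and its \emph{value} is $\val(e)=f(\bar a)$. For a set $E$ of nodes and $e\in E$, put
\[
[E]=\Arg(E)\cup\val(E),\qquad E^{-e}=\Arg(E)\cup\val(E-\{e\}).
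\]

\begin{definition}
A finite set $E$ of nodes is a \emph{knot over $A$} if $\val(e)\in\acl(A\cup E^{-e})$ for every $e\in E$. The union of the knots over $A$ is written $K(A)$. The interpretation \emph{passes the occurs check} if $K(\emptyset)=\emptyset$.
\end{definition}

Informally, no node of a knot over $A$ can have been built after $A$ and the other nodes. If $T$ is the theory of an infinite set, a nonempty knot over $\emptyset$ contains two nodes with the same value or a cycle, and the occurs check amounts to Clark's axioms. A knot over $A$ is also a knot over any $B$ with $A\subseteq\acl(B)$.

\begin{property}\label{knots}
\begin{enumerate}
\item If $E$ is a knot over $A$ and $D$ is a set of nodes, then $E-D$ is a knot over $A\cup[D]$.
\item A finite set of nodes contains no nonempty knot over $A$ if and only if it can be listed $e_1,\dots,e_n$ so that, for all $i$,
\[
\val(e_i)\notin\acl\bigl(A\cup\Arg\{e_1,\dots,e_i\}\cup\val\{e_1,\dots,e_{i-1}\}\bigr).
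\]
\item If the arguments of $e$ are in $\acl(A)$, then $K(A\cup\{\val(e)\})=K(A)\cup\{e\}$.
\end{enumerate}
\end{property}

\begin{proof}
(1) For $e\in E-D$ we have $E^{-e}\subseteq(E-D)^{-e}\cup[D]$.

(2) A nonempty set which is not a knot has a node violating the definition. Put that node last and repeat with the others. Conversely, given the list, the last node of any nonempty subset shows that this subset is not a knot.

(3) The inclusion from right to left is clear. Let $E$ be a knot over $A\cup\{\val(e)\}$. By (1), so is $E'=E-\{e\}$. If $\val(e)\in\acl(A\cup[E'])$, then $E'\cup\{e\}$ is a knot over $A$. Otherwise $E'$ is a knot over $A$ by (\ref{drop}). In both cases $E'\subseteq K(A)$.
\end{proof}

A finite sequence of nodes is \emph{ground} if the arguments of each node are algebraic over the values of the preceding ones. Induction with (3) gives:

\begin{corollary}\label{ground}
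Assume the occurs check, and let $G$ be the set of nodes of a ground sequence. Then $K(\val(G))=G$. In particular, a node outside $G$ has its value outside $\acl(\val(G))$, and the values of the distinct nodes of $G$ are independent.
\end{corollary}

A tree determines its subtrees. The next property is the form which this fact takes in a mixture. Its bound does not depend on the formulas witnessing algebraicity.

\begin{property}\label{bound}
Assume the occurs check, and let $A$ have $p$ elements.
\begin{enumerate}
\item There are at most $p$ pairwise disjoint nonempty knots over $A$.
\item There are at most $n!\,(p+n(k+1))^n$ knots over $A$ which have $n\geq 1$ nodes, all of arity at most $k$.
\end{enumerate}
\end{property}

\begin{proof}
(1) Let $E_1,\dots,E_m$ be such knots. List their union as in Property~\ref{knots}(2), over $\emptyset$, and put $P_i=\Arg\{e_1,\dots,e_i\}\cup\val\{e_1,\dots,e_{i-1}\}$. If $e_i$ is the last node of some $E_j$, then $\val(e_i)\in\acl(A\cup P_i)-\acl(P_i)$. By additivity,
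\[
\dim(A/P_i\cup\{\val(e_i)\})=\dim(A/P_i)-1 .
\]
Since $P_i\cup\{\val(e_i)\}\subseteq P_{i+1}$, this happens at most $p$ times.

(2) Put $h=p+n(k+1)$. By the sunflower lemma \cite{er}, among more than $n!\,h^n$ sets of size $n$ there are $h+1$ whose pairwise intersections all equal one set $D$. Removing $D$ from these knots leaves $h+1$ disjoint nonempty knots over $A\cup[D]$. That set has at most $h$ elements, which contradicts (1).
\end{proof}

\begin{property}\label{complete}
A partial interpretation of $F$ on a model $N_0$ of $T$ extends to a total one on an elementary extension $N$, in such a way that every knot over $N_0$ consists of nodes of the partial interpretation.
\end{property}

\begin{proof}
Given $N_k$, choose an elementary extension $N_{k+1}$ containing a large enough set independent over $N_k$. Give distinct values in this set to all the $f(\bar a)$ with $\bar a$ in $N_k$ that are still undefined. Let $N=\bigcup_kN_k$. If a finite set $E$ contains an added node, take $e\in E$ added at the latest stage $k$. Every element of $N_0\cup E^{-e}$ lies in $N_k$ or is another member of the independent set of that stage. So $E$ is not a knot over $N_0$.
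\end{proof}

\subsection{Working formula}

\begin{definition}
A \emph{knot formula over $\bar v$} is a formula
\[
\kappa(\bar u;\bar v)\;=\;\lambda(\bar u,\bar v)\wedge\bigwedge_{i=1}^n y_i=f_i(\bar x_i),\qquad n\geq1,
\]
where $\bar u=\bar x_1y_1\dots\bar x_ny_n$ consists of distinct variables outside $\bar v$, and where the \emph{$L$-part} $\lambda$ is an $L$-formula which implies that the pairs $(f_i,\bar x_i)$ are distinct and forces each $y_i$ to be algebraic over the other variables of $\bar u\bar v$.
\end{definition}

The solutions of $\kappa(\bar u;\bar a)$ describe knots over $\bar a$, and every nonempty knot over $\bar a$ is described in this way. The occurs check is therefore expressed by the axioms
\begin{equation}\label{oc}
\neg\exists\bar u\,\kappa(\bar u)\qquad(\kappa\text{ a knot formula over the empty vector}).
\end{equation}
Let $\Toc$ be $T$ together with (\ref{oc}). In its models, Property~\ref{bound} gives an explicit bound on the number of solutions of a knot formula: each knot accounts for at most $n!$ of them.

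\begin{definition}
A \emph{working formula} is a formula
\[
\Phi(\bar w)\;=\;\exists\bar z\,\Bigl(\theta\wedge E\wedge\bigwedge_{l}\neg\exists\bar u_l\,\kappa_l\Bigr)
\]
given together with an integer $d$, such that:
\begin{itemize}
\item $\theta(\bar w,\bar z)$ is an $L$-formula of dimension at most $d$;
\item $E$ is a finite set of equations $y=f(\bar x)$ on the variables $\bar w\bar z$, read as a conjunction, and $\theta$ implies that they describe distinct nodes;
\item the finitely many $\kappa_l$ are knot formulas over $\bar w\bar z$, and the $L$-part $\lambda_l$ of $\kappa_l$ implies that its nodes differ from those of $E$.
\end{itemize}
It is \emph{free} if $\theta$ is pure of a type of rank $d$ for which:
\begin{description}
\item[(F1)] every equation of $E$ has an argument which is not a loop;
\item[(F2)] every nonempty $E_0\subseteq E$ contains an equation whose left-hand side is outside the span of the arguments of $E_0$ and the left-hand sides of the other equations of $E_0$.
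\end{description}
\end{definition}

For a working formula $\Phi$, let $\kappa_l^*(\bar u_l;\bar w)$ be obtained from $\kappa_l$ by replacing $\lambda_l$ with $\gen d\bar z\,(\theta\wedge\lambda_l)$. This is a knot formula over $\bar w$. Indeed, if its $L$-part holds of $(\bar b,\bar a)$, there is a witness $\bar c$ with $\dim(\bar c/\bar a\bar b)=d=\dim(\bar c/\bar a)$, and (\ref{drop}) removes $\bar c$ from the algebraic dependences forced by $\lambda_l$.

\subsection{The axioms}

\begin{definition}
The theory $T^F$ is $\Toc$ together with, for each free working formula $\Phi$, the axiom
\begin{equation}\label{ax}
\forall\bar w\,\Bigl(\bigl(\gen d\bar z\,\theta\bigr)\wedge\bigwedge_l\neg\exists\bar u_l\,\kappa_l^*\ \rightarrow\ \Phi(\bar w)\Bigr).
\end{equation}
\end{definition}

To verify these axioms, call a solution $\bar c$ of $\theta\wedge E$ with parameters $\bar a$ \emph{$n$-generic} if $\dim(\bar c/\bar a\cup[U])=d$ for every knot $U$ over $\bar a\bar c$ which has at most $n$ nodes and contains no node of $E$.

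\begin{property}\label{suffices}
Let $M$ be a model of $\Toc$. Suppose that for every free working formula, every $n$ and every $\bar a$ satisfying $\gen d\bar z\,\theta$, there is an $n$-generic solution in $M$. Then $M$ is a model of $T^F$.
\end{property}

\begin{proof}
Let $\bar a$ satisfy the premise of (\ref{ax}), and let $\bar c$ be $n$-generic, where $n$ bounds the number of nodes of each $\kappa_l$. A solution $\bar b$ of $\kappa_l(\bar u_l;\bar a\bar c)$ would satisfy $\dim(\bar c/\bar a\bar b)=d$, and so would be a solution of $\kappa_l^*$. Hence there is none, and $\bar c$ witnesses $\Phi(\bar a)$.
\end{proof}

We say that $N$ is a \emph{strong extension} of $M$ if it is an elementary extension, extends the interpretation of $F$, and every knot over $M$ in $N$ consists of nodes of $M$. This relation is transitive and passes to unions of chains. It preserves the occurs check and the $n$-genericity of solutions.

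\begin{property}\label{models}
The theory $\Toc$ is consistent, and each of its models has a strong extension which is a model of $T^F$.
\end{property}

\begin{proof}
Consistency follows from Property~\ref{complete} applied to the empty interpretation. Let $M$ be a model of $\Toc$, let $\Phi$ be free and let $\bar a$ satisfy $\gen d\bar z\,\theta$. In an elementary extension $N_0$, take a solution $\bar c$ of $\theta(\bar a,\bar z)$ of dimension $d$ over $M$.

By (\ref{rank}) and (F1), each equation of $E$ has an argument outside $M$. We may therefore add the nodes described by $E$ to the interpretation of $F$. By (\ref{rank}), (F2) and Property~\ref{knots}(1), no knot over $M$ contains one of them. Property~\ref{complete} now gives a strong extension $N$ of $M$ in which every knot over $\bar a\bar c$ consists of nodes of $M$ and of $E$. Thus $\bar c$ is $n$-generic for all $n$.

Treat all the pairs $(\Phi,\bar a)$ along a chain of strong extensions, and repeat this $\omega$ times. Property~\ref{suffices} applies to the union.
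\end{proof}

\section{An algorithm for solving first-order formulas in $T^F$}

\subsection{Solved formula}

\begin{definition}
A \emph{guard} for $\bar u$ over variables $\bar v$ disjoint from $\bar u$ is
\begin{description}
\item[(a)] an $L$-formula $\gamma(\bar u,\bar v)$ forcing $\bar u$ to be algebraic over $\bar v$, or
\item[(b)] an equation $u=f(\bar v)$, or
\item[(c)] a knot formula $\kappa(\bar u;\bar v)$.
\end{description}
The \emph{solved formulas} are built from the $L$-formulas by Boolean connectives and by quantifications $\exists\bar u\,(\gamma\wedge\chi)$, where $\gamma$ is a guard for $\bar u$.
\end{definition}

In the models of $\Toc$, a guard $\gamma$ has at most $B_\gamma$ solutions for each value of $\bar v$, for some integer $B_\gamma$. This integer is computable if $T$ is effective, and in case (c) we take the one given by Property~\ref{bound}. The formula
\[
\All_\gamma(\bar u_1,\dots,\bar u_m)\;=\;\bigwedge_i\gamma(\bar u_i)\ \wedge\ \neg\exists\bar u\,\Bigl(\gamma(\bar u)\wedge\bigwedge_i\bar u\neq\bar u_i\Bigr)
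\]
says that $\bar u_1,\dots,\bar u_m$ is a complete list of the solutions.

\begin{property}\label{normal}
If $\chi$ is solved, then $\exists\bar x\,\chi$ is equivalent in $\Toc$ to a finite disjunction of working formulas.
\end{property}

\begin{proof}
Push the negations inwards. For a guard of kind (b), replace $\neg\exists u\,(\gamma\wedge\psi)$ by $\exists u\,(\gamma\wedge\neg\psi)$. For the other kinds, replace $\neg\exists\bar u\,(\gamma\wedge\psi)$ by
\[
\bigvee_{m=0}^{B_\gamma}\exists\bar u_1\dots\bar u_m\,\Bigl(\All_\gamma(\bar u_1,\dots,\bar u_m)\wedge\bigwedge_i\neg\psi(\bar u_i)\Bigr).
\]
The last conjunct of $\All_\gamma$ is left as it is. It is an $L$-formula or has the form $\neg\exists\bar u\,\kappa$ with $\kappa$ a knot formula. The result is built by $\wedge$, $\vee$ and $\exists$ from such formulas, $L$-formulas and equations. Distributing the disjunctions and moving the quantifiers outwards gives disjuncts of the required shape. Take $d$ to be the length of $\bar z$.

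It remains to separate the nodes. For two equations of $E$ with the same constructor, distinguish whether their arguments are equal. If they are, replace one equation by the equality of the left-hand sides. Next, split each $\kappa_l$ according to which of its nodes coincide with which nodes of $E$, and substitute the variables of $E$ for those nodes. Each case is a knot formula over $\bar w\bar z$ whose nodes differ from those of $E$, unless no node remains. It is then an $L$-formula, and we add its negation to $\theta$.
\end{proof}

\subsection{The rewriting rules}

We write $\Phi[\theta',E']$ for $\Phi$ with $\theta$ and $E$ replaced by $\theta'$ and $E'$. Variables introduced by a rule are fresh and become parameters of the new working formula. The rules apply to a working formula $\Phi$ in which $\theta$ is pure of a given type of rank $d$.

\medskip\noindent\textbf{Rule (1).} If (F1) fails for an equation $e$ of the form $y=f(\bar x)$:
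\[
\Phi\ \Longrightarrow\ \exists\bar u\,\Bigl(\exists\bar z\,(\theta\wedge\bar u=\bar x)\ \wedge\ \exists u'\,\bigl(u'=f(\bar u)\wedge\Phi[\theta\wedge\bar u=\bar x\wedge u'=y,\ E-\{e\}]\bigr)\Bigr).
\]

\noindent\textbf{Rule (2).} If (F2) fails for $E_0$, let $\bar v$ list the occurrences of variables in $E_0$, and let $E_0(\bar u)$ be $E_0$ with these occurrences replaced by distinct variables $\bar u$:
\[
\Phi\ \Longrightarrow\ \exists\bar u\,\Bigl(\exists\bar z\,(\theta\wedge\bar u=\bar v)\wedge E_0(\bar u)\ \wedge\ \Phi[\theta\wedge\bar u=\bar v,\ E-E_0]\Bigr).
\]

\noindent\textbf{Rule (3).} If $\Phi$ is free:
\[
\Phi\ \Longrightarrow\ \bigvee_{(m_l)}\exists(\bar u_{l,i})_{l,\,i\leq m_l}
\left[\begin{array}{l}
\bigwedge_l\All_{\kappa_l^*}(\bar u_{l,1},\dots,\bar u_{l,m_l})\ \wedge\\[1mm]
\bigl((\gen d\bar z\,\theta')\ \vee\ \Phi[\theta'\wedge\neg\gen d\bar z\,\theta',\ E]\bigr)
\end{array}\right],
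\]
where $0\leq m_l\leq B_{\kappa_l^*}$ and $\theta'=\theta\wedge\bigwedge_{l,i}\neg\lambda_l(\bar u_{l,i},\bar w,\bar z)$. The new working formulas carry the integer $d$ in rules (1) and (2), and $d-1$ in rule (3).

\medskip
A \emph{step} on an arbitrary working formula is the following. If $d<0$, replace it by $\mathit{false}$. Otherwise split $\theta$ by Property~\ref{split}, give the integer $d-1$ to $\Phi[\theta_0,E]$, and apply one rule to each $\Phi[\theta_r,E]$.

\begin{property}\label{rules}
Repeated steps on a working formula terminate, and produce a solved formula which is equivalent to it in $T^F$ and has no new free variables.
\end{property}

\begin{proof}
\emph{First part: termination.} One of the rules applies to every pure piece. The new formulas are working formulas. In particular, $\theta'\wedge\neg\gen d\bar z\,\theta'$ has dimension at most $d-1$ over the enlarged parameters. Each step produces finitely many of them, and $|E|+d$ is smaller in each.

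\emph{Second part: correctness.} Rules (1) and (2) are logical equivalences. For rule (3), fix a model of $T^F$ and values of $\bar w$. Complete lists $(\bar u_{l,i})$ of the solutions of the $\kappa_l^*$ exist within the stated bounds. Fix any such lists. We show that $\Phi$ is equivalent to the disjunction inside the bracket.

Let $\bar c$ witness $\Phi$. Each $\bar u_{l,i}$ satisfies the equations of $\kappa_l$, so it cannot satisfy $\lambda_l$ together with $\bar c$. Hence $\bar c$ satisfies $\theta'$, and one of the two disjuncts holds.

Conversely, the second disjunct clearly implies $\Phi$. Suppose that $\gen d\bar z\,\theta'$ holds. The working formula $\Phi[\theta',E]$ is free, with the same type as $\Phi$. We check the rest of the premise of its axiom (\ref{ax}). Suppose that $\bar b$ satisfies the equations of $\kappa_l$ and $\gen d\bar z\,(\theta'\wedge\lambda_l)$. Then $\bar b$ is a solution of $\kappa_l^*$, so it is one of the $\bar u_{l,i}$. But then $\theta'\wedge\lambda_l$ is contradictory at $\bar b$. So there is no such $\bar b$, and the axiom gives $\Phi[\theta',E]$, which implies $\Phi$.

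\emph{Third part: the result is solved.} In rule (1) the variables $\bar x$ are loops, so by purity the two quantifiers have guards of kinds (a) and (b). In rule (2), purity and the failure of (F2) show that $\exists\bar z\,(\theta\wedge\bar u=\bar v)\wedge E_0(\bar u)$ is a knot formula over $\bar w$. In rule (3) each $\bar u_{l,i}$, and the quantifier inside $\All_{\kappa_l^*}$, can be placed under the guard $\kappa_l^*$. Finally $\gen d\bar z\,\theta'$ is an $L$-formula.
\end{proof}

\begin{example}
Let $T=\RCF$, let $f$ be unary, and consider
\[
\exists x\,\bigl(a<x<f(x)<b\ \wedge\ \neg\exists u\;x=u+f(u)\bigr).
\]
Introduce $y=f(x)$ and separate the case $u=x$. We get a working formula with $d=2$, in which $\theta$ is $a<x<y<b\wedge y\neq0$ and $\kappa$ is $x=u+v\wedge u\neq x\wedge v=f(u)$. It is free for the matroid in which $x,y$ are independent. The formula $\kappa^*$ has no solution, since $x=u+v$ lowers the dimension. Rule (3) leaves $\gen2xy\,\theta$ and an unsatisfiable remainder. The answer is $a<b$.
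\end{example}

\subsection{The algorithm of resolution}

\begin{property}\label{sat}
A working formula $\Phi$ without free variables holds in some model of $T^F$ if and only if $E$ can be listed as $y_i=f_i(\bar x_i)$, $1\leq i\leq n$, so that
\[
T\models\exists\bar u_1\,\exists_\infty v_1\dots\exists\bar u_n\,\exists_\infty v_n\,\exists\bar z\,\Bigl(\theta\wedge\bigwedge_i(\bar u_i=\bar x_i\wedge v_i=y_i)\Bigr).
\]
\end{property}

\begin{proof}
By Property~\ref{knots}(2) and compactness, the condition says that $\theta$ has a solution $\bar c$, in a model $N_0$ of $T$, for which the partial interpretation described by $E$ passes the occurs check. It is therefore necessary. If it holds, apply Property~\ref{complete} and then Property~\ref{models}. We get a model of $T^F$ in which every knot over $\bar c$ consists of nodes of $E$. No $\kappa_l$ has a solution there, so $\bar c$ witnesses $\Phi$.
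\end{proof}

Given a formula $\varphi$, we proceed as follows.
\begin{enumerate}
\item Make its atomic formulas solved, by naming their subterms with guards of kinds (a) and (b). Express $\forall$ by $\neg\exists\neg$.
\item From the inside outwards, replace each block $\exists\bar x\,\chi$ with $\chi$ solved by a solved formula, using Properties~\ref{normal} and~\ref{rules}.
\item To decide a sentence $\varphi$, solve $\neg\varphi$, apply Property~\ref{normal}, and test each disjunct with Property~\ref{sat}.
\end{enumerate}

We say that $T$ has \emph{elementary complexity} if, with $\exists_\infty$ admitted as a primitive quantifier, truth of $L$-sentences and the bounds $n_\varphi$ are computable in time bounded by a tower of exponentials of fixed height. This holds for $\RCF$: a definable set is infinite exactly when it contains an interval, and quantifier elimination is doubly exponential \cite{collins}.

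\begin{theorem}\label{main}
Let $T$ be a complete geometric theory. Then $T^F$ is consistent, and every formula is equivalent in $T^F$ to a solved formula without new free variables. If $T$ is effective, this solved formula is computable and $T^F$ is decidable. If $T$ has elementary complexity, the time needed is at most a tower of $O(k+1)$ exponentials in the size of the formula, where $k$ is the nesting depth of its quantifier blocks.
\end{theorem}

\begin{proof}
Only the time bound remains to be proved. It suffices to show that one block costs a fixed number of exponentials.

Consider Property~\ref{normal} on an input of size $s$. All the bounds $B_\gamma$ are at most an elementary function $B$ of $s$. Each of the at most $s$ levels of nesting multiplies the size by a polynomial in $B$ and $s$. The distributions and case distinctions which follow cost a fixed number of exponentials.

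Consider next a working formula of size $s$. Its rewriting has depth at most $2s+2$, and the vector $\bar z$ and the formulas $\kappa_l$ never change. Let $q\geq s$ bound the size of a working formula met on the way, parameters included. Property~\ref{split} multiplies the size by an elementary factor $C(s)$. By Property~\ref{bound} we have $B_{\kappa_l^*}\leq q^{O(s)}$. One step therefore has output of size at most $(C(s)\,q)^{O(s^2)}$. Iterating this bound $2s+2$ times gives an elementary function of $s$.

The final tests in $T$ have elementary cost by hypothesis.
\end{proof}

The theory of any nonempty class of infinite structures with an injective binary operation is not elementary recursive \cite[Chapter 8]{fr}. Constructors are injective by the occurs check, so the height of the tower cannot be bounded when $F$ has a binary symbol.

For sentences the solved form can be simplified further.

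\begin{property}\label{sentence}
Every solved sentence is effectively equivalent in $\Toc$ to one without guards of kind (c).
\end{property}

\begin{proof}
Take an outermost guard of kind (c). When the enclosing guards hold, the nodes of those of kind (b) form a ground sequence, and all the variables in scope are algebraic over its values. By Corollary~\ref{ground}, every solution of our guard consists of nodes of this sequence. Replace its quantifier by a finite disjunction over these nodes, and continue inwards.
\end{proof}

Recall that $T$ is \emph{strongly minimal} if every definable subset of every model is finite or cofinite. Algebraically closed fields of a fixed characteristic are an example.

\begin{corollary}
If $T$ is strongly minimal, then $T^F$ is complete.
\end{corollary}

\begin{proof}
In a sentence given by Property~\ref{sentence}, take an innermost $\exists u\,(u=f(\bar v)\wedge\chi)$, so that $\chi$ is an $L$-formula. If its node is that of an enclosing guard, the value of $u$ is known. Otherwise $u$ is not algebraic over the variables in scope, by Corollary~\ref{ground}, and $\chi$ holds exactly when $\exists_\infty u\,\chi$ does. This case distinction is an $L$-formula. Repeating the replacement, we reach an $L$-sentence, which $T$ decides.
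\end{proof}

\section{Trees mixed with the real numbers}

In this section $T=\RCF$, and $F$ contains a constructor $g$ of positive arity. We write $g(s)$ for $g(s,\dots,s)$. The occurs check makes $g(0)$ transcendental but does not give its sign. We show that $\RCF^F$ is the theory obtained when such choices are made at random, with the quantifiers ranging only over the values of ground terms.

\subsection{The ground structure}

A \emph{ground term} is a closed term built from $F$ and the functions and constants definable without parameters in the real field. We evaluate these terms by giving each node, the first time it is met, an independent random value with density
\[
\rho(x)=\frac{1}{2(1+|x|)^2}.
\]

The following construction shows that the order of evaluation does not matter. Let $\mathcal N_0=\emptyset$. Let $\mathcal N_{k+1}$ consist of the tuples $(f,(P_1,j_1),\dots,(P_m,j_m))$, where $f\in F$ has arity $m$, each $P_i$ is a monic polynomial over $\Q(X_\nu:\nu\in\mathcal N_k)$ and each $j_i$ is an integer. For $\nu$ in the countable set $\bigcup_k\mathcal N_k$, draw independent \emph{samples} $\xi_\nu$ with density $\rho$. Almost surely they are algebraically independent.

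A real number algebraic over the samples then has a unique \emph{name} $(P,j)$, given by its minimal polynomial over the field of the samples and its position among the real roots. Define $f(\bar a)=\xi_\nu$, where $\nu$ consists of $f$ and the names of $\bar a$. Let $\mathcal R$ be the resulting set of values of ground terms. It is a real closed subfield of $\R$ which is closed under $F$.

Distinct nodes read distinct samples, and the name of a number algebraic over the samples already read is determined by them. Hence, in any adaptive order of evaluation, the value of a new node has density $\rho$ and is independent of the past. Any finite set of nodes of $\mathcal R$ is met in evaluating finitely many ground terms. The order of first appearance satisfies Property~\ref{knots}(2), so $\mathcal R$ is almost surely a model of $\Toc$.

\subsection{The ground structure satisfies the axioms}

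\begin{property}\label{as}
Almost surely, $\mathcal R$ is a model of $\RCF^F$.
\end{property}

\begin{proof}
We use Property~\ref{suffices}. There are countably many free working formulas $\Phi$, integers $n$ and vectors of ground terms, so we may fix one of each. Evaluate the terms. Let $\bar a$ be their values and $G$ the set of nodes met. We condition on this evaluation and suppose that $\gen d\bar z\,\theta(\bar a,\bar z)$ holds.

\emph{Choice of coordinates.} By (F2), we can list $E$ as $y_i=f_i(\bar x_i)$ with $y_i$ outside the span of $\bar x_1y_1\dots\bar x_{i-1}y_{i-1}\bar x_i$. Run through $\bar x_1,y_1,\bar x_2,y_2,\dots$ and then the remaining variables, keeping those that are outside the span of their predecessors. We get a basis $t_1,\dots,t_d$ which contains every $y_i$. If $y_i$ is $t_j$, then $\bar x_i$ lies in the span of $t_1,\dots,t_{j-1}$.

By (\ref{rank}), the projection of the solution set of $\theta(\bar a,\bar z)$ on the coordinates $\bar t$ has interior in $\R^d$. Semialgebraic choice and cell decomposition \cite{vdd} give an open box $V=V_1\times\dots\times V_d$ with rational corners and a continuous section $\sigma$ of this projection over $V$, definable from $\bar a$. Let $y_i$ be $t_j$. Once $t_1,\dots,t_{j-1}$ are fixed, the coordinates $\bar x_i$ of $\sigma(\bar t)$ take finitely many values, by purity. By continuity they depend only on $t_1,\dots,t_{j-1}$.

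\emph{Trials.} A trial chooses the numbers $t_1,\dots,t_d$ in order.
\begin{itemize}
\item If $t_j$ is some $y_i$, compute $\bar x_i$ from $t_1,\dots,t_{j-1}$ by $\sigma$, and put $t_j=f_i(\bar x_i)$.
\item Otherwise take $n+1$ distinct rationals $s_0,\dots,s_n$ whose nodes for $g$ have not been met, and put $t_j=g(s_0)+\dots+g(s_n)$.
\end{itemize}
The trial fails as soon as some $t_j$ falls outside $V_j$.

We claim that almost surely all the nodes used are new. Suppose this holds before index $j$, and let $P$ be the set of samples read before the trial. Then $t_1,\dots,t_{j-1}$ are independent over $P$. Complete them to a point of $V$ independent over $P$ and apply (\ref{rank}) to its image under $\sigma$. By (F1), some entry of $\bar x_i$ is not algebraic over $P$. So $(f_i,\bar x_i)$ was not met before the trial, and it is not a node with rational arguments. It differs from the preceding nodes of $E$ because $\theta$ implies this. The claim follows.

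Thus each $t_j$ is independent of the past and has a fixed, everywhere positive density, namely $\rho$ or a convolution power of $\rho$. Given the past, every trial succeeds with the same positive probability. Almost surely one does, and then $\bar c=\sigma(\bar t)$ is a solution of $\theta\wedge E$ in $\mathcal R$.

\emph{Genericity.} Let $D$ be the set of nodes in the sums of the successful trial. The nodes of $G$, followed by those of this trial, form a ground sequence, and $\bar a\bar c$ is algebraic over its values. Let $U$ be a knot over $\bar a\bar c$ with at most $n$ nodes and no node of $E$. By Corollary~\ref{ground}, $U\subseteq G\cup D$. Hence
\[
\bar a\cup[U]\subseteq\acl\bigl(\val(G)\cup\val(U\cap D)\bigr).
\]
Each sum has a summand whose node is outside $U$, and every other $t_j$ is a sample outside $\val(G\cup D)$. The samples being independent, $\bar t$ is independent over $\bar a\cup[U]$. So $\bar c$ is $n$-generic.
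\end{proof}

\subsection{The probability of a sentence}

\begin{theorem}\label{random}
Let $F$ contain a constructor of positive arity. From a sentence $\varphi$ one can compute an integer $m$ and a semialgebraic set $X\subseteq\R^m$, defined over $\Q$, such that
\[
\Pr(\mathcal R\models\varphi)=\int_X\rho(x_1)\cdots\rho(x_m)\,dx_1\cdots dx_m .
\]
This probability is $1$ if and only if $\RCF^F\models\varphi$. In particular, the almost sure theory of $\mathcal R$ is decidable.
\end{theorem}

\begin{proof}
By Theorem~\ref{main} and Property~\ref{sentence}, $\varphi$ is equivalent in $\RCF^F$ to a solved sentence with guards of kinds (a) and (b) only. The solutions of a guard of kind (a), in lexicographic order, are given by finitely many definable functions. So $\varphi$ is equivalent to an $L$-formula applied to finitely many ground terms. Let $\tau_1,\dots,\tau_m$ be their subterms that begin with a constructor, each listed after its own subterms.

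Given $\bar x\in\R^m$, evaluate the terms by giving $\tau_i$ the value $x_i$, unless its node coincides with that of an earlier $\tau_j$, in which case it takes the value of $\tau_j$. Let $X$ be the set of the $\bar x$ which make the $L$-formula true. It is semialgebraic and computable. Property~\ref{as} and the independence of new values give the integral. They also show that the consequences of $\RCF^F$ have probability $1$.

Suppose now that $\varphi$ fails in a model $M$ of $\RCF^F$, and evaluate the terms in $M$. By Corollary~\ref{ground}, the values of the distinct nodes met are independent. Choose the unused coordinates $x_i$ independent over them, in an elementary extension. We get a vector of dimension $m$ which fails the formula defining $X$. Hence $\R^m-X$ has interior, and $\varphi$ has probability less than $1$.
\end{proof}

Since $\rho$ is piecewise rational, these probabilities are periods in the sense of \cite{kz}. For example,
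\[
\Pr\bigl(0<2g(0)<g(1)\bigr)=\frac14\int_0^\infty\frac{dx}{(1+x)^2(1+2x)}=\frac{2\ln2-1}{4}.
\]

\section{Necessity of uniform finiteness}

We no longer assume that $T$ is geometric. Knots and the occurs check are defined as before. A binary operation $f$ on a model $M$ of $T$ is \emph{dense} if, for all distinct $p_1,\dots,p_n\in M$ and all infinite sets $X_1,\dots,X_n\subseteq M$ which are $L$-definable with parameters, there is $z$ with $f(z,p_i)\in X_i$ for every $i$.

\begin{theorem}\label{criterion}
For a complete theory $T$ with infinite models and the exchange property, the following are equivalent:
\begin{enumerate}
\item $T$ is an effective geometric theory;
\item some $\omega$-saturated model $M$ of $T$ carries a dense binary operation $f$ which passes the occurs check and for which $(M,f)$ has a decidable theory.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1) and let $F=\{f\}$. Being consistent and decidable, $T^F$ has a decidable completion. Take an $\omega$-saturated model of it. Density is an instance of (\ref{ax}): the equations are $y_i=f(z,w_i)$, the formula $\theta$ says that the $w_i$ are distinct and that $y_i\in X_i$, and $z,y_1,\dots,y_n$ are independent in the matroid.

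Assume (2). Then $T$ is decidable and $f$ is injective. For every $L$-formula $\varphi$,
\begin{equation}\label{inf}
\varphi(x,\bar b)\text{ has infinitely many solutions}\iff(M,f)\models\forall p\,\exists z\;\varphi(f(z,p),\bar b).
\end{equation}
Density gives the implication from left to right, and injectivity gives the other.

Suppose that some $\varphi$ has finite solution sets of unbounded size. Strongly minimal theories are uniformly finite by compactness, so $T$ is not strongly minimal. By saturation, some $L$-formula $\chi(x,\bar c)$ defines an infinite subset of $M$ with infinite complement. To parameters $\bar b,\bar c,z,z'$ associate
\[
V=\{x:\varphi(x,\bar b)\wedge\chi(f(z',x),\bar c)\},\qquad
S=\{(x,y)\in V^2:\chi(f(z,f(x,y)),\bar c)\}.
\]
By (\ref{inf}), one formula says that $\varphi(x,\bar b)$ has finitely many solutions and that $V$ is nonempty. For parameters satisfying it, $(V,S)$ is a finite structure. By density and injectivity, every finite structure with one binary relation occurs in this way, up to isomorphism. Validity in all these structures thus reduces to the theory of $(M,f)$. This contradicts the theorem of B.~Trakhtenbrot that finite validity for one binary relation is undecidable \cite{trak}.

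So $T$ is uniformly finite. To compute $n_\varphi$, search for an $n$ such that $(M,f)$ satisfies
\[
\forall\bar y\,\bigl(\exists^{>n}x\,\varphi(x,\bar y)\rightarrow\forall p\,\exists z\;\varphi(f(z,p),\bar y)\bigr).\qedhere
\]
\end{proof}

Presburger arithmetic has finite intervals of unbounded size. Thus the additive ordered integers admit no decidable mixture of this kind, while the real numbers admit one even with multiplication.

\section{Discussion and conclusion}

We have shown that finite trees can be mixed on one domain with any effective geometric theory, and that the generic mixture has a solver for all first-order formulas. Each of the three quantifiers of \cite{dje} has a counterpart. Rule (1) evaluates a constructor, which has exactly one value. Rule (2) extracts a knot, and here ``at most one solution'' becomes ``boundedly many'' by Property~\ref{bound}. Rule (3) plays the part of the infinite quantifier. The sets to be avoided are now defined by knot formulas with parameters, and when no generic solution remains, the algorithm continues in lower dimension.

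Three limitations remain. First, the results concern finite trees. For infinite trees one would replace the occurs check by unique solvability of systems such as $y=f(y^2+w)$, and our proof of Property~\ref{bound} no longer applies. Second, exchange is used throughout, and we do not know how far it can be weakened. Third, the algorithm has not been implemented. Property~\ref{split} enumerates all matroids on the quantified variables, and a practical solver would need to produce only those which occur.

\end{document}
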